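\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\Hk}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\hf}{\widehat f}
\newcommand{\hh}{\widehat h}
\newcommand{\hC}{\widehat C_X}

\begin{document}

\title{Sharp error bounds for same-sample aggregation of Tikhonov estimators under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To avoid choosing a regularization parameter in vector-valued regression under covariate shift, Holzleitner et al.\ combine several estimators by weighted least squares on their own training sample. We determine the error of this procedure for Tikhonov estimators with parameters $\lambda_1,\dots,\lambda_l$. We assume exact bounded weights, bounded non-degenerate noise, and covariance eigenvalues of order $i^{-a}$ without large gaps. The error is then governed by the number
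\[
D=\Big(\sum_{j=1}^l\lambda_j^{-1/2}+l^{1+a/2}\Big)^{2/a}.
\]
For sample size $n$ and $\log^4n\le D\le(n/\log^4n)^{1/a}$, the aggregate satisfies an oracle inequality with remainder $D/n$, and this order is attained for every such grid. It replaces a claimed remainder of order $l^3/n$. Under a source condition of order $r$, the worst-case squared error is at least of order $D/n+D^{-a(2r+1)}$, with a matching upper bound when the $\lceil r+1/2\rceil$ smallest parameters are comparable. Thus no grid in this range is rate optimal for two different values of $r$. An example shows that the condition on eigenvalue gaps cannot be dropped.
\end{abstract}

\section{Introduction}

In supervised learning one observes independent pairs $\mathbf z=\{(x_i,y_i)\}_{i=1}^n\subset X\times Y$ and looks for a function that predicts the output from the input. For functional data, $Y$ is a Hilbert space. Under \emph{covariate shift} \cite{Shi}, the training inputs follow a source distribution $p_X$, the predictor is evaluated under a target distribution $q_X$, and the law of $y$ given $x$ is common to both. The aim is to approximate $f^*(x)=\E[y\mid x]$ in $L_2(q_X,Y)$.

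The usual approach weights the empirical risk by $\beta=dq_X/dp_X$ and regularizes it. Gizewski et al.\ \cite{Giz} analyzed general regularization schemes of this kind for scalar outputs, and Meunier et al.\ \cite{Meu} treated Hilbert-valued outputs without shift. Holzleitner, Pereverzyev Jr, Pereverzyev, Silmana and Sivananthan \cite{Hol} joined the two settings. If the covariance eigenvalues have order $i^{-a}$ and $f^*$ has smoothness $r$, their squared error is
\begin{equation}\label{eq:minimax}
n^{-\frac{a(2r+1)}{a(2r+1)+1}},
\end{equation}
which is the minimax rate \cite{CDV,BM}. The parameter that achieves it depends on $r$.

To remove this dependence, Section~5 of \cite{Hol} builds on the aggregation method of \cite{CPX,Dinu}. It computes estimators for a grid $\lambda_1,\dots,\lambda_l$ and takes the linear combination with the least weighted empirical risk. The aggregation theorem there states that the result is as accurate as the best linear combination up to $O(l^{3/2}n^{-1/2})$ in norm. However, the candidates and their coefficients are computed from the same sample, while the proof applies a concentration inequality for fixed functions. We ask what the procedure really achieves.

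For fixed candidates, the optimal remainder for linear aggregation in squared error is $l/n$ \cite{Tsy}. For linear smoothers built from the same data, sharp oracle inequalities are known for procedures that penalize the degrees of freedom \cite{DS,Bel}. The unpenalized aggregate is of a different nature. As Kindermann and Zellinger \cite{KZ} observed, it is a rational Krylov method and so a relative of conjugate gradients. For conjugate gradients and kernel partial least squares, optimal rates are known under data-driven stopping \cite{BK,LZ,HR}. For noise-free problems with eigenvalues $i^{-a}$, it is known that $l$ conjugate gradient steps resolve the spectrum down to $l^{-a-2}$ \cite{Han,VY}. From this literature we take the slope of the residual function at zero as a measure of regularization, and the device of placing zeros at the top eigenvalues. We know of no earlier matching upper and lower bounds for the noisy problem in terms of the grid.

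\medskip\noindent
\textbf{Main contributions.} Associate with the grid the numbers
\begin{equation}\label{eq:D}
A=\sum_{j=1}^l\lambda_j^{-1/2}+l^{1+a/2},\qquad \lambda_*=A^{-2},\qquad D=A^{2/a}=\lambda_*^{-1/a}.
\end{equation}
We show that the aggregate behaves like a single estimator with parameter $\lambda_*$ and $D$ degrees of freedom. We use one kernel and exact weights. To the assumptions of \cite{Hol} we add a non-degeneracy condition on the noise and a bound on eigenvalue gaps. The grid must be admissible (Definition~\ref{def:adm}); in particular $\log^4n\le D\le (n/\log^4n)^{1/a}$. The number $l$ may grow with $n$.
\begin{itemize}
\item The squared error is at most $1+o(1)$ times that of the best linear combination, plus $O(D/n)$ (Theorem~\ref{thm:oracle}). The order $D/n$ is attained for every admissible grid.
\item For \emph{every} regression function in the source class, the squared error is at least of order $(\min_j\lambda_j)^{-1/a}/n$, and at least $D/n$ up to a logarithm (Theorem~\ref{thm:every}). The aggregate never escapes the variance of its least regularized candidate.
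\item The worst-case squared error is at least of order $D/n+D^{-a(2r+1)}$ (Theorem~\ref{thm:worst}). This is its exact order when the $\lceil r+1/2\rceil$ smallest parameters are comparable (Theorem~\ref{thm:rate}).
\item Without the gap condition the remainder can be exponential in $l$ (Theorem~\ref{thm:cluster}).
\end{itemize}

\medskip\noindent
\textbf{Organization of the paper.} Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:spectral} writes the aggregate as a spectral filter. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:examples} contains examples. The auxiliary lemmas are proved in Section~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

Let $Y\ne\{0\}$ be a real separable Hilbert space, and let $k$ be a measurable kernel on $X$ with separable reproducing kernel Hilbert space $\Hk$. The kernel $k\,\mathrm{Id}_Y$ generates the space $\G=\Hk\otimes Y$ of $Y$-valued functions. With $k_x=k(x,\cdot)$, put
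\[
C_X=\E_q[k_x\otimes k_x],\qquad \hC=\frac1n\sum_{i=1}^n\beta(x_i)\,k_{x_i}\otimes k_{x_i}.
\]
These operators act on $\Hk$, and on $\G$ through its first factor. We write
\[
\|f\|_q=\|f\|_{L_2(q_X,Y)},\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n\beta(x_i)\|f(x_i)\|_Y^2,
\]
with inner products $\langle\cdot,\cdot\rangle_q$ and $\langle\cdot,\cdot\rangle_n$. The weighted empirical risk is
\[
\mathcal R_{\mathbf z}(f)=\frac1n\sum_{i=1}^n\beta(x_i)\|f(x_i)-y_i\|_Y^2 .
\]
The Tikhonov estimator $\hf_\lambda$ minimizes $\mathcal R_{\mathbf z}(f)+\lambda\|f\|_\G^2$.

\begin{definition}
For a non-random grid $\lambda_1<\dots<\lambda_l$, let $V=\operatorname{span}\{\hf_{\lambda_1},\dots,\hf_{\lambda_l}\}$. The \emph{aggregate} $\hf$ is the minimizer of $\mathcal R_{\mathbf z}$ over $V$.
\end{definition}

The normal equations of this problem are the system $\widetilde{\mathbf G}_l\widetilde{\mathbf c}=\tilde{\mathbf g}_l$ of \cite[Section 5]{Hol}, where $\widetilde{\mathbf G}_l$ is the Gram matrix of the candidates for $\langle\cdot,\cdot\rangle_n$. We shall use two known probabilistic results.

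\begin{lemma}[{\cite[Proposition 8]{RCR}}]\label{lem:RCR}
Let $v_1,\dots,v_n$ be i.i.d.\ vectors in a separable Hilbert space with $\|v_i\|^2\le B$. Put $\Sigma=\E\, v_1\otimes v_1$ and $\widehat\Sigma=n^{-1}\sum_iv_i\otimes v_i$. For $0<t\le\|\Sigma\|$, with probability at least $1-2\delta$,
\[
\big\|(\Sigma+t)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+t)^{-1/2}\big\|\le 2u+\sqrt{2u},\qquad u=\frac{B}{nt}\log\frac{4B}{t\delta}.
\]
\end{lemma}

\begin{lemma}[{\cite[Theorem 1.1]{RV}}]\label{lem:RV}
Suppose that a random vector in $\R^N$ has independent coordinates with densities at most $L$. Then its orthogonal projection onto any $m$-dimensional subspace has density at most $(CL)^m$, where $C$ is an absolute constant.
\end{lemma}

\section{Spectral Form of the Aggregate}\label{sec:spectral}

Let $\sigma_1\ge\dots\ge\sigma_d$ be the positive eigenvalues of $\hC$ on $\Hk$, with orthonormal eigenvectors $\widehat\phi_i$. Put $\sigma_i=0$ for $i>d$. The matrix with entries $U_{ij}=\sqrt{\beta(x_j)/(n\sigma_i)}\,\widehat\phi_i(x_j)$ has orthonormal rows. For $i\le d$ define the elements of $Y$
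\[
\eta_i=\sum_{j=1}^nU_{ij}\sqrt{\frac{\beta(x_j)}n}\,y_j,\qquad
\theta_i=\sum_{j=1}^nU_{ij}\sqrt{\frac{\beta(x_j)}n}\,f^*(x_j),\qquad \xi_i=\eta_i-\theta_i,
\]
and the weights $w_i=\|\eta_i\|^2$. Sums over $i$ that involve these quantities are restricted to $i\le d$. For a real function $h$, let
\[
f_h=\sum_i\sigma_i^{-1/2}h(\sigma_i)\,\widehat\phi_i\otimes\eta_i .
\]
If $f^*\in\G$, its projection onto $\operatorname{span}\{\widehat\phi_i\}\otimes Y$ is $\sum_i\sigma_i^{-1/2}\widehat\phi_i\otimes\theta_i$. Hence, for $\vartheta\in\R$,
\begin{equation}\label{eq:coord}
\|\vartheta f^*-f_h\|_n^2=\sum_i\|\vartheta\theta_i-h(\sigma_i)\eta_i\|^2,\qquad
\|f_h\|_\G^2=\sum_i\frac{h(\sigma_i)^2w_i}{\sigma_i},\qquad
\sum_i\frac{\|\theta_i\|^2}{\sigma_i}\le\|f^*\|_\G^2 .
\end{equation}
Moreover, $\mathcal R_{\mathbf z}(f_h)$ equals $\sum_i(1-h(\sigma_i))^2w_i$ plus a term that does not depend on $h$.

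The estimator $\hf_\lambda$ corresponds to $h(\sigma)=\sigma/(\sigma+\lambda)$. By partial fractions, $V=\{f_h:h\in\F\}$, where
\[
\F=\Big\{\frac{\sigma P(\sigma)}{Q(\sigma)}:\ \deg P<l\Big\},\qquad Q(\sigma)=\prod_{j=1}^l\Big(1+\frac\sigma{\lambda_j}\Big).
\]
From now on this formula defines $V$, and we allow any grid $0<\lambda_1\le\dots\le\lambda_l\le\infty$. Repeated values correspond to iterated Tikhonov estimators. If all $\lambda_j=\infty$, then $V$ is the span of the first $l$ gradient descent iterates, and for $Y=\R$ the aggregate is weighted kernel partial least squares.

The next statement is the rational version of a classical fact about conjugate gradients \cite{Han}.

\begin{proposition}\label{prop:zeros}
Suppose that $h\mapsto\|f_h\|_n$ is a norm on $\F$. Then $\hf=f_{\hh}$ for a unique $\hh\in\F$, and
\begin{equation}\label{eq:ritz}
1-\hh(\sigma)=\frac{\prod_{j=1}^l(1-\sigma/t_j)}{Q(\sigma)},\qquad 0<t_1\le\dots\le t_l,\qquad
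t_1=\min_{0\ne h\in\F}\frac{\|f_h\|_n^2}{\|f_h\|_\G^2}.
\end{equation}
Put $\rho=\hh'(0)=\sum_jt_j^{-1}+\sum_j\lambda_j^{-1}$. On $[0,1/\rho]$ the function $\hh$ is increasing, and
\begin{equation}\label{eq:slope}
\frac{\rho\sigma}{1+\rho\sigma}\le\hh(\sigma)\le\rho\sigma .
\end{equation}
\end{proposition}

\begin{proof}
Let $\omega=\sum_i\sigma_iw_iQ(\sigma_i)^{-2}\delta_{\sigma_i}$. By hypothesis, $\omega$ has at least $l$ atoms and the minimizer is unique. Write $1-\hh=\widehat P/Q$, so that $\deg\widehat P\le l$ and $\widehat P(0)=1$. The normal equations say that $\widehat P$ is orthogonal in $L_2(\omega)$ to all polynomials of degree less than $l$. Thus $\widehat P$ is a nonzero multiple of the monic orthogonal polynomial of degree $l$. Its zeros are the eigenvalues of multiplication by $\sigma$, compressed to the polynomials of degree less than $l$. The least of them is $\min_P\int\sigma P^2d\omega/\int P^2d\omega$. With $h=\sigma P/Q$, this is \eqref{eq:ritz}.

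On $[0,1/\rho]$, each factor of $1-\hh$ is decreasing and has the form $1-u$ or $(1+u)^{-1}$, where $u\in[0,1]$. The numbers $u$ add up to $\rho\sigma$. So the product lies between $1-\rho\sigma$ and $(1+\rho\sigma)^{-1}$.
\end{proof}

\section{Learning Rates and Error Bounds}\label{sec:upper}

We work under the following assumptions.

\begin{assumption}\label{as:kernel}
$k(x,x)\le\kappa^2$ for all $x\in X$.
\end{assumption}

\begin{assumption}\label{as:beta}
$dq_X=\beta\,dp_X$ with $0\le\beta\le b$.
\end{assumption}

\begin{assumption}\label{as:noise}
Almost surely $\|y-f^*(x)\|_Y\le M$. There is a unit vector $e\in Y$ such that, given any $x$ with $\beta(x)>0$, the variable $\sqrt{\beta(x)}\langle y,e\rangle_Y$ has a density bounded by $L$.
\end{assumption}

\begin{assumption}\label{as:source}
$f^*=C_X^rv$, where $r\ge0$ and $\|v\|_\G\le R\le1$. We put $\nu=\lceil r+1/2\rceil$.
\end{assumption}

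\begin{assumption}\label{as:eig}
$\Hk$ has an orthonormal basis of eigenvectors $\phi_i$ of $C_X$, with nonincreasing eigenvalues $\mu_i$. For some $a>1$, $\gamma\in(0,1]$ and $C_\mu\ge1$,
\begin{enumerate}
\item[(i)] $C_\mu^{-1}i^{-a}\le\mu_i\le C_\mu i^{-a}$ for all $i$;
\item[(ii)] $\mu_i/\mu_j\le1+C_\mu\big((j-i)/i+i^{-\gamma}\big)$ whenever $i\le j\le2i$.
\end{enumerate}
\end{assumption}

The additions to \cite{Hol} are the density bound and Assumption~\ref{as:eig}(ii). The density bound holds if one coordinate of the output has a bounded conditional density and $\beta$ is bounded away from zero on $\{\beta>0\}$. Assumption~\ref{as:eig} follows from any Weyl law $\mu_i=ci^{-a}(1+O(i^{-\gamma}))$. The main case, and the one described in the abstract, is $\gamma=1$. It includes the kernel $\min(x,t)$ and the periodic Sobolev kernels on $[0,1]$ with uniform $q_X$.

\begin{definition}\label{def:adm}
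With the notation \eqref{eq:D}, a grid is \emph{admissible} if
\[
\log^4n\le D\le(n/\log^4n)^{1/a}\qquad\text{and}\qquad l^{1+a/(2\gamma)}\le A .
\]
\end{definition}

The second condition is automatic when $\gamma=1$. The upper bound on $D$ means $\lambda_*\ge n^{-1}\log^4n$. For comparison, the error bounds of \cite{Hol} require $\lambda\gtrsim n^{-a/(a+1)}$. Note that always $l\le D$.

\medskip\noindent
\emph{Convention.} A statement holds \emph{with high probability} if, for each $\delta\in(0,1)$, it holds with probability at least $1-\delta$ for all $n\ge n_0$. The number $n_0$, the constants $c,C$ and the constants in $\lesssim$, $\gtrsim$, $\asymp$ may depend on $\delta,\kappa,b,M,L,r,a,\gamma,C_\mu$. They do not depend on $n$, $R$, $f^*$, $l$ or the grid. Unless stated otherwise, Assumptions~\ref{as:kernel}--\ref{as:eig} hold and the grid is admissible. We put $\tau=n^{-1}\log n$.

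\medskip
We now state the lemmas on which the analysis rests. The first two do not involve the grid or Assumption~\ref{as:eig}(ii).

\begin{lemma}\label{lem:design}
With high probability,
\[
\big|\|f\|_n-\|f\|_q\big|\lesssim\sqrt\tau\,\|f\|_\G\quad(f\in\G),\qquad
|\sqrt{\sigma_i}-\sqrt{\mu_i}|\lesssim\sqrt\tau\quad(i\ge1).
\]
In particular, for fixed $K$ and large $n$, we have $\mu_i/2\le\sigma_i\le2\mu_i$ whenever $i^a\le Kn/\log^2n$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Conditionally on the inputs, for every nonempty $I\subset\{1,\dots,d\}$, all fixed $g_i\in Y$ and all $t>0$,
\begin{equation}\label{eq:smallball}
\mathbb P\Big(\sum_{i\in I}\|\eta_i-g_i\|^2\le\frac{t|I|}{n}\Big)\le(Ct)^{|I|/2}.
\end{equation}
With high probability, $\sum_{i\le N}\|\xi_i\|^2\lesssim N/n$ for all $N\ge1$ simultaneously.
\end{lemma}

\begin{lemma}\label{lem:biasvar}
With high probability,
\[
\sum_i\min\Big(\frac{\sigma_i}{\lambda_*},1\Big)\|\xi_i\|^2\lesssim\frac Dn,\qquad
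\sum_i\Big(\frac{\lambda_*}{\sigma_i+\lambda_*}\Big)^{2\nu}\|\theta_i\|^2\lesssim R^2\lambda_*^{2r+1}+\frac Dn .
\]
\end{lemma}

The next two lemmas explain formula \eqref{eq:D}. The first says that $\F$ contains filters that resolve the spectrum down to $\lambda_*$. The second is a discrete Markov inequality, which says that no element of $\F$ resolves it further.

\begin{lemma}\label{lem:filter}
Work on the event of Lemma~\ref{lem:design}. Let $l_0=\lfloor l/2\rfloor$, $l_1=l-l_0$ and $s=\sigma_{l_0+1}$. Put $\alpha_j=(\lambda_j^{-1}+s^{-1})^{1/2}$. Then $\sum_{j\le l_1}\alpha_j\asymp A$. For $1\le m\le l_1$, let $B_m=m^{-1}\sum_{j=m}^{l_1}\alpha_j$. There is a function $\psi$ with $1-\psi\in\F$ such that, for all $i\le d$,
\[
0\le\psi(\sigma_i)\le\min\big\{1,(B_m^2\sigma_i)^{-m}\big\},\qquad 1-\psi(\sigma_i)\le C\sigma_i/\lambda_* .
\]
The constant $C$ does not depend on $m$.
\end{lemma}

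\begin{lemma}\label{lem:markov}
There are non-random numbers $\bar\lambda\asymp\lambda_*$ and $\bar N\asymp D$ with $\bar\lambda\le\lambda_*$, a non-random family of disjoint blocks $I\subset\{1,\dots,\bar N\}$ with $|I|\ge4$, and non-random numbers $\pi_I>0$ with
\[
\sum_I\frac{\pi_I}{|I|}\lesssim\frac1D,
\]
that have the following property. Put
\[
H(h)=\sup_{0<\sigma\le\bar\lambda}\frac{\lambda_*|h(\sigma)|}{\sigma},\qquad
\Gamma=\sum_I\frac{\pi_I}{\sum_{i\in I}w_i}.
\]
On the event of Lemma~\ref{lem:design}, for all $h\in\F$ and $\vartheta\in\R$,
\[
H(h)^2\lesssim\vartheta^2+\Gamma\sum_{i\le\bar N}(\vartheta-h(\sigma_i))^2w_i .
\]
\end{lemma}

For a pair $(\vartheta,h)\in\R\times\F$ and $u=\vartheta f^*-f_h$, we write $[u]^2=\|u\|_n^2+\vartheta^2D/n$. This is a nonnegative quadratic form in $(\vartheta,h)$.

\begin{lemma}\label{lem:uniform}
With high probability, for all $(\vartheta,h)\in\R\times\F$ and $u=\vartheta f^*-f_h$,
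\begin{align}
H(h)&\lesssim\sqrt{n/D}\;[u],\label{eq:H}\\
\big|\|u\|_n-\|u\|_q\big|&\lesssim(\log n)^{-3/2}\,[u],\label{eq:equiv}\\
\Big|\sum_ih(\sigma_i)\langle\xi_i,\eta_i\rangle\Big|&\lesssim\sqrt{D/n}\;\|f_h\|_n.\label{eq:corr}
\end{align}
\end{lemma}

Taking $\vartheta=0$ in \eqref{eq:H} shows that $\|f_h\|_n=0$ forces $h=0$. So Proposition~\ref{prop:zeros} applies on this event. We can now prove the two upper bounds.

\begin{theorem}\label{thm:oracle}
Suppose that Assumptions~\ref{as:kernel}--\ref{as:eig} hold and the grid is admissible. With high probability,
\[
\|\hf-f^*\|_q^2\le\Big(1+\frac C{\log^3n}\Big)\min_{f\in V}\|f-f^*\|_q^2+C\,\frac Dn .
\]
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:uniform}, and put $\varepsilon=(\log n)^{-3/2}$. Let $\bar f$ attain the minimum, let $u=f^*-\bar f$, and write $\hf-\bar f=f_h$. The normal equations for $\hf$ give
\[
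\|f_h\|_n^2=\sum_ih(\sigma_i)\langle\xi_i,\eta_i\rangle+\langle u,f_h\rangle_n .
\]
By \eqref{eq:equiv}, the quadratic form $\|\cdot\|_n^2-\|\cdot\|_q^2$ is bounded in absolute value by $C\varepsilon[\,\cdot\,]^2$. Since $\langle u,f_h\rangle_q=0$, polarization gives $|\langle u,f_h\rangle_n|\lesssim\varepsilon[u]\|f_h\|_n$. Also $[u]\lesssim\|u\|_q+\sqrt{D/n}$, again by \eqref{eq:equiv}. With \eqref{eq:corr} we obtain
\[
\|f_h\|_q\lesssim\|f_h\|_n\lesssim\sqrt{D/n}+\varepsilon\|u\|_q .
\]
The claim follows from $\|\hf-f^*\|_q^2=\|u\|_q^2+\|f_h\|_q^2$.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions~\ref{as:kernel}--\ref{as:eig} hold, the grid is admissible, $l\ge\nu$ and $\lambda_\nu\le K_0\lambda_1$. With high probability, and with constants that also depend on $K_0$,
\[
\|\hf-f^*\|_q^2\lesssim\frac Dn+D^{-a(2r+1)} .
\]
\end{theorem}

For $r\le1/2$ we have $\nu=1$, and the two extra conditions hold with $K_0=1$.

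\begin{proof}
We first find $\psi$ with $1-\psi\in\F$ and
\[
0\le\psi(\sigma_i)\lesssim\Big(\frac{\lambda_*}{\sigma_i+\lambda_*}\Big)^\nu,\qquad 0\le1-\psi(\sigma_i)\lesssim\min\Big(\frac{\sigma_i}{\lambda_*},1\Big).
\]
If $l\ge2\nu$, use Lemma~\ref{lem:filter} with $m=\nu$. Here $\alpha_\nu\gtrsim\alpha_1$, so $B_\nu\gtrsim A$. If $l<2\nu$, then $A\asymp\lambda_1^{-1/2}$ for large $n$, and we take $\psi(\sigma)=\prod_{j\le\nu}(1+\sigma/\lambda_j)^{-1}$.

By \eqref{eq:coord} and Lemma~\ref{lem:biasvar},
\[
\|f^*-f_{1-\psi}\|_n^2\le2\sum_i\psi(\sigma_i)^2\|\theta_i\|^2+2\sum_i(1-\psi(\sigma_i))^2\|\xi_i\|^2\lesssim\lambda_*^{2r+1}+\frac Dn .
\]
By \eqref{eq:equiv} the same bound holds for $\|\cdot\|_q$. Now apply Theorem~\ref{thm:oracle}.
\end{proof}

\section{Lower Bounds for Aggregation with Covariate Shift}\label{sec:lower}

By \eqref{eq:slope}, the aggregate retains a fixed share of the data at eigenvalues of order $1/\rho$. The following lemma shows that the signal cannot cancel the noise retained there. It uses neither admissibility nor Assumption~\ref{as:eig}(ii).

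\begin{lemma}\label{lem:slope}
With high probability the following holds. If the hypothesis of Proposition~\ref{prop:zeros} is satisfied and $C\le\rho\le n/\log^2n$, then $\|\hf-f^*\|_n^2\gtrsim\rho^{1/a}/n$.
\end{lemma}

\begin{theorem}\label{thm:every}
Suppose that Assumptions~\ref{as:kernel}--\ref{as:eig} hold and the grid is admissible. With high probability,
\[
\|\hf-f^*\|_q^2\gtrsim\frac1n\max\Bigg\{\lambda_1^{-1/a},\ \frac{D}{\log^{2/a}\big(2+R^2nD^{-a(2r+1)-1}\big)}\Bigg\}.
\]
In particular, $\|\hf-f^*\|_q^2\gtrsim D/n$ if $f^*=0$, and also for every $f^*$ if $D\ge n^{1/(a(2r+1)+1)}$.
\end{theorem}

\begin{proof}
Work on the events of the preceding lemmas. Let
\[
m=\nu+1+\big\lceil\log_2\big(2+R^2n\lambda_*^{2r+1}/D\big)\big\rceil\lesssim\log n .
\]
We first show that
\begin{equation}\label{eq:rho}
\rho\gtrsim A^2/m^2 .
\end{equation}
Use the notation of Lemma~\ref{lem:filter}, and distinguish two cases.

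\emph{Case 1: $\sum_{j=m}^{l_1}\alpha_j<\frac12\sum_{j=1}^{l_1}\alpha_j$.} This includes $m>l_1$. Since the $\alpha_j$ are nonincreasing, $\alpha_1\gtrsim A/m$. Testing \eqref{eq:ritz} with $h=\sigma Q^{-1}\prod_{i\le l_0}(1-\sigma/\sigma_i)$ gives $t_1\le s$. Hence $\rho\ge\lambda_1^{-1}+s^{-1}=\alpha_1^2$, which proves \eqref{eq:rho}.

\emph{Case 2: otherwise.} Now $B_m\gtrsim A/m$. So the function $\psi$ of Lemma~\ref{lem:filter} satisfies $\psi(\sigma_i)\le(C_2m^2\lambda_*/\sigma_i)^m$ for a constant $C_2\ge1$. The lemma's construction has the form $\psi=P/Q$ with $\deg P\le l$. To use it as a test function we need $\deg P<l$, and we arrange this by dividing by one linear factor. The proof of Lemma~\ref{lem:filter} shows that
\[
\widetilde\psi(\sigma)=\frac{\psi(\sigma)}{1-\sigma/s}
\]
satisfies $\sigma\widetilde\psi\in\F$, $\widetilde\psi(\sigma_i)\ge\psi(\sigma_i)$ and $\widetilde\psi(\sigma_i)\le(B_m^2\sigma_i)^{-m}$; see \eqref{eq:tildepsi}. Put $\Lambda=2C_2m^2\lambda_*$. Testing \eqref{eq:ritz} with $h=\sigma\widetilde\psi$ gives
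\begin{equation}\label{eq:t1}
t_1\le\Lambda+\frac{\sum_{\sigma_i>\Lambda}\sigma_i^2\widetilde\psi(\sigma_i)^2w_i}{\sum_i\sigma_i\widetilde\psi(\sigma_i)^2w_i}.
\end{equation}
Let $N=\lceil C_3D\rceil$ with $C_3$ a large constant. For $N<i\le2N$ we have $\widetilde\psi(\sigma_i)\ge1/2$ and $\sigma_i\gtrsim\lambda_*$. By \eqref{eq:smallball}, the denominator in \eqref{eq:t1} is therefore at least $c\lambda_*D/n$ with high probability. For $\sigma_i>\Lambda$,
\[
\sigma_i^2\widetilde\psi(\sigma_i)^2\le\sigma_i^2\Big(\frac{C_2m^2\lambda_*}{\sigma_i}\Big)^{2\nu+2}4^{-(m-\nu-1)}
\lesssim2^{-m}\lambda_*^2\Big(\frac{\lambda_*}{\sigma_i}\Big)^{2\nu}.
\]
Since $w_i\le2\|\theta_i\|^2+2\|\xi_i\|^2$, Lemma~\ref{lem:biasvar} bounds the numerator by
\[
C\,2^{-m}\lambda_*^2\big(R^2\lambda_*^{2r+1}+D/n\big)\lesssim\lambda_*^2D/n .
\]
Thus $t_1\lesssim m^2\lambda_*$, and \eqref{eq:rho} follows from $\rho\ge1/t_1$.

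Now let $u=f^*-\hf$. If $\|u\|_n^2\le D/n$, then \eqref{eq:H} gives $\rho\le H(\hh)/\lambda_*\lesssim n/\log^4n$. By \eqref{eq:rho} we also have $\rho\gtrsim\log^2n$. Lemma~\ref{lem:slope} then applies, and since $\rho\ge1/\lambda_1$,
\[
\|u\|_n^2\gtrsim n^{-1}\max\big\{\lambda_1^{-1/a},\,Dm^{-2/a}\big\}.
\]
If $\|u\|_n^2>D/n$, this inequality holds because $D\ge\lambda_1^{-1/a}$. Finally, $(\log n)^{-3}=o(m^{-2/a})$. So \eqref{eq:equiv} transfers the bound to $\|u\|_q^2$.
\end{proof}

For $f^*=0$ the minimum in Theorem~\ref{thm:oracle} vanishes. Hence its remainder $D/n$ is sharp for every admissible grid. The next theorem shows that the second term in Theorem~\ref{thm:rate} is sharp too. Since $V$ depends on the outputs and can adjust to a sparse signal, we use a signal that is spread over many eigenvectors.

\begin{theorem}\label{thm:worst}
Fix $k$, $p_X$, $q_X$ and the conditional law of the noise $y-f^*(x)$, subject to Assumptions~\ref{as:kernel}--\ref{as:noise} and~\ref{as:eig}. Let $r\ge0$, $\delta\in(0,1)$ and $n\ge n_0$. For every admissible grid there is an $f^*$ satisfying Assumption~\ref{as:source} such that, with probability at least $1-\delta$,
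\[
\|\hf-f^*\|_q^2\gtrsim\frac Dn+D^{-a(2r+1)} .
\]
If $D^{a(2r+1)+1}\le cn$, the same bound holds for $\min_{f\in V}\|f-f^*\|_q^2$.
\end{theorem}

\begin{proof}
Let $K$ be a large constant, chosen below. Put $N=\lceil KD\rceil$ and $t^2=\mu_N^{2r+1}/N$. Let $C_4$ be another large constant. If $t^2<C_4/n$, then $D^{-a(2r+1)}\lesssim D/n$, and $f^*=0$ works by Theorem~\ref{thm:every}. So assume that $t^2\ge C_4/n$. This is the case when $D^{a(2r+1)+1}\le cn$ with $c$ small.

Let $\zeta_1,\dots,\zeta_N$ be independent of each other, of the inputs and of the noise, and uniform on $[-1,-\frac12]\cup[\frac12,1]$. Put
\[
f^*=t\sum_{j\le N}\zeta_j\mu_j^{-1/2}\,\phi_j\otimes e .
\]
Assumption~\ref{as:source} holds with $R=1$ for every $\zeta$. We work on the event of Lemma~\ref{lem:design}. In Steps 1--3 the constants do not depend on $K$, although $n_0$ does.

\emph{Step 1: much of the signal lies at small eigenvalues.} We have $\theta_i=t(T\zeta)_i\,e$ for a matrix $T$ that depends only on the inputs. On $\operatorname{span}\{\phi_j:j\le N\}$ we have $\|g\|_\Hk\le\mu_N^{-1/2}\|g\|_q$, and $\tau/\mu_N\to0$. Lemma~\ref{lem:design} therefore gives $\frac12|\zeta'|\le|T\zeta'|\le2|\zeta'|$ for all $\zeta'\in\R^N$. Consequently
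\[
t^2N/16\le\|f^*\|_n^2\le4t^2N,\qquad \E_\zeta\|\theta_i\|^2\le4t^2 .
\]
By Markov's inequality, there is a constant $c_0>0$ such that, with high probability,
\begin{equation}\label{eq:tailmass}
\sum_{i>c_0N}\|\theta_i\|^2\ge t^2N/32 .
\end{equation}

\emph{Step 2: the signal fills every block.} Let $I$ be a block of Lemma~\ref{lem:markov}, let $\omega\in\R^I$ be a unit vector, and put $g_0=\sum_{i\in I}\omega_i\sigma_i^{-1/2}\widehat\phi_i$. Then $\|g_0\|_n=1$, $\|g_0\|_\Hk\lesssim A$ and $\|g_0\|_q\le2$. Let $g=\sum_{j\le N}\zeta_j'\mu_j^{-1/2}\phi_j$ be the projection of $g_0$ onto $\operatorname{span}\{\phi_j:j\le N\}$. Then $|\zeta'|=\|g\|_q\le2$, and
\[
\|g_0-g\|_n\le\big(\sqrt{\mu_N}+C\sqrt\tau\big)\|g_0\|_\Hk\le\tfrac12
\]
for large $K$ and $n$. Hence $\sum_{i\in I}\omega_i(T\zeta')_i=\langle g_0,g\rangle_n\ge\frac12$. It follows that the rows of $T$ indexed by $I$ form a matrix with $|I|$ singular values at least $\frac14$.

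By Lemma~\ref{lem:RV}, conditionally on the inputs and the noise, $(\langle\eta_i,e\rangle)_{i\in I}$ has density at most $(C/t)^{|I|}$. So \eqref{eq:smallball} holds with $t^2$ in place of $1/n$. As $|I|\ge4$, integration gives $\E(\sum_{i\in I}w_i)^{-1}\lesssim1/(t^2|I|)$. Therefore $\Gamma\lesssim1/(t^2D)$ with high probability.

\emph{Step 3: no element of $V$ fits the signal.} Let $h\in\F$ and suppose that $\|f^*-f_h\|_n\le t\sqrt N$. Then $\|f_h\|_n\le3t\sqrt N$, and Lemma~\ref{lem:markov} with $\vartheta=0$ gives $H(h)\lesssim\sqrt K$. For $i>c_0N$ we have $\sigma_i\lesssim K^{-a}\lambda_*$. Choose $K$ so large that, for these $i$,
\[
\sigma_i\le\bar\lambda\qquad\text{and}\qquad|h(\sigma_i)|\le H(h)\sigma_i/\lambda_*\le CK^{1/2-a}\le\tfrac12 .
\]
By Lemma~\ref{lem:biasvar}, $\sum_{i>c_0N}h(\sigma_i)^2\|\xi_i\|^2\lesssim KD/n\le N/n$. With \eqref{eq:coord} and \eqref{eq:tailmass}, this gives
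\[
\|f^*-f_h\|_n\ge\tfrac12\,t\sqrt{N/32}-C\sqrt{N/n}\ge t\sqrt N/20
\]
if $C_4$ is large. Thus every $h\in\F$ satisfies $\|f^*-f_h\|_n^2\ge t^2N/400$.

With $K$ now fixed, $t^2N=\mu_N^{2r+1}\gtrsim D^{-a(2r+1)}+D/n$. Lemma~\ref{lem:uniform} holds for each $\zeta$ with the same constants, so \eqref{eq:equiv} transfers the bound to $\|\cdot\|_q$. By Fubini's theorem, some fixed $\zeta$ gives the asserted probability.
\end{proof}

\begin{corollary}\label{cor:adapt}
In the setting of Theorem~\ref{thm:worst}, consider a sequence of admissible grids.
\begin{enumerate}
\item[(i)] If the aggregate attains the rate \eqref{eq:minimax} in probability, uniformly over the $f^*$ of Assumption~\ref{as:source}, then $D\asymp n^{1/(a(2r+1)+1)}$. In particular, one sequence cannot attain it for two different values of $r$.
\item[(ii)] Conversely, if $D\asymp n^{1/(a(2r+1)+1)}$, $l\ge\nu$ and $\lambda_\nu\lesssim\lambda_1$, then the rate \eqref{eq:minimax} is attained.
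\end{enumerate}
\end{corollary}

\begin{proof}
For (i), both terms in Theorem~\ref{thm:worst} must be at most of order \eqref{eq:minimax}. Part (ii) is Theorem~\ref{thm:rate}.
\end{proof}

\begin{remark}
The aggregation theorem of \cite[Section 5]{Hol} allows general data-dependent candidates. It assumes that $\|\widetilde{\mathbf G}_l^{-1}\|$ and the $\|\cdot\|_q$-norms of the candidates are bounded, and that $\|\mathbf G_l-\widetilde{\mathbf G}_l\|<1/\|\widetilde{\mathbf G}_l^{-1}\|$, where $\mathbf G_l$ is the Gram matrix for $\langle\cdot,\cdot\rangle_q$. These hypotheses do not imply its conclusion.

Indeed, take as candidates a basis of $V$ that is orthonormal for $\langle\cdot,\cdot\rangle_n$. The aggregate is unchanged, $\widetilde{\mathbf G}_l$ is the identity, and $\|\mathbf G_l-\widetilde{\mathbf G}_l\|\to0$ by \eqref{eq:equiv}. Let $f^*=0$, let $l$ be fixed and let $\lambda_1=n^{-1/2}$. The best linear combination has error zero. Yet Theorem~\ref{thm:every} gives $\|\hf-f^*\|_q\gtrsim n^{-1/2+1/(4a)}$, in place of $O(n^{-1/2})$. This objection does not concern aggregation on an independent validation sample.
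\end{remark}

\section{Examples}\label{sec:examples}

We first evaluate the bounds for three grids, under Assumptions~\ref{as:kernel}--\ref{as:eig}.

\medskip\noindent
\textbf{A geometric grid.} Take a geometric grid with fixed ratio that runs from $\lambda_1=n^{-a/(a+1)}$ to $1$. For each $r\le1/2$ it contains a candidate with the rate \eqref{eq:minimax}. Here $D\asymp n^{1/(a+1)}$. Theorems~\ref{thm:rate} and~\ref{thm:every} with $r=0$ show that
\[
\|\hf-f^*\|_q^2\asymp n^{-a/(a+1)}
\]
with high probability for every $f^*$ in the unit ball of $\G$, however smooth. The experiments of \cite{Hol} are not known to satisfy our assumptions, but they show a similar pattern. In all four panels of their Table~1, the mean squared error of the aggregate is slightly above that of the smallest parameter.

\medskip\noindent
\textbf{Many comparable parameters.} Let $\lambda=n^{-a/(a(2r+1)+1)}$, and take an admissible grid of $l$ points in $[\lambda,2\lambda]$, where $\nu\le l\le\lambda^{-1/a}$. Then $D\asymp l^{2/a}\lambda^{-1/a}$. For every $f^*$ in Assumption~\ref{as:source}, the squared error has the order of \eqref{eq:minimax} multiplied by $l^{2/a}$. For $l=\nu$ the aggregate is thus optimal, also beyond the value $r=1/2$ at which a single Tikhonov estimator saturates \cite{Meu}. Letting $l$ grow destroys optimality, even when each candidate is optimal.

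\medskip\noindent
\textbf{Kernel partial least squares.} Let $\gamma=1$ and $\lambda_j=\infty$ for all $j$. In the admissible range, the worst-case squared error after $l$ steps has order
\[
\frac{l^{1+2/a}}{n}+l^{-(a+2)(2r+1)} .
\]
The second exponent is the one known from the noise-free theory \cite{Han,VY}. A number of steps fixed in advance is rate optimal exactly when $l^{1+2/a}\asymp n^{1/(a(2r+1)+1)}$.

\medskip
The last example shows that the two-sided eigenvalue decay assumed in \cite{Hol} does not by itself determine the remainder.

\begin{theorem}\label{thm:cluster}
Let $a>1$, let $p_X=q_X$ be uniform on $[0,1]$, and let
\[
k(x,t)=2\sum_{i\ge1}\mu_i\cos(\pi ix)\cos(\pi it),\qquad\mu_i=2^{-aj}\quad\text{for }2^j\le i<2^{j+1}.
\]
Let $y=\zeta e$ with $\zeta$ uniform on $[-1,1]$ and independent of $x$, so that $f^*=0$. There is $c_a>0$ such that, for $l=\lfloor c_a\sqrt{\log n}\rfloor$ and every grid with $\lambda_1\ge2^{-l}$, with high probability
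\[
\|\hf-f^*\|_q^2\gtrsim2^l/n .
\]
\end{theorem}

All assumptions except \ref{as:eig}(ii) hold here. A grid of $l$ points in $[\log^{-4a}n,\,2\log^{-4a}n]$ has $\log^4n\le D\lesssim\log^5n$, whereas $2^l$ exceeds every power of $\log n$. So Theorem~\ref{thm:oracle} fails without Assumption~\ref{as:eig}(ii).

\begin{proof}
Below, constants in exponents depend only on $a$. We take $c_a$ so small that every factor $2^{Cl^2}$ is at most $n^{1/10}$. On $[0,2]$, which contains all $\sigma_i$, we have $1\le Q\le2^{Cl^2}$. With high probability,
\[
|\sigma_i-\mu_i|\lesssim\sqrt\tau\quad(i\ge1),\qquad\sum_i\sigma_iw_i\lesssim\frac1n,\qquad w_{2^j}\gtrsim\frac1{l^2n}\quad(0\le j<l).
\]
These follow from Lemma~\ref{lem:design}, Markov's inequality, and \eqref{eq:smallball} with a union bound, respectively.

The $l$ nodes $\sigma_{2^j}$, $0\le j<l$, are at distance at least $2^{-Cl}$ from each other and from zero. For $h\in\F$, Lagrange interpolation of the polynomial $hQ/\sigma$ at these nodes gives
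\[
\sup_{0<\sigma\le2}|h(\sigma)|/\sigma\le2^{Cl^2}\sqrt n\,\|f_h\|_n .
\]
Thus $\|f_h\|_n$ is a norm on $\F$, and $\|f_h\|_\G^2\le2^{Cl^2}\|f_h\|_n^2$ by \eqref{eq:coord}. Lemma~\ref{lem:design} gives $\|\hf\|_q\ge\frac12\|\hf\|_n$. Proposition~\ref{prop:zeros} gives $\rho\le l/t_1+l2^l\le\sqrt n$.

Now test \eqref{eq:ritz} with $h=\sigma Q^{-1}\prod_{j=0}^{l-2}(1-2^{aj}\sigma)$. For $i<2^{l-1}$, one factor of the product is at most $2^{Cl}\sqrt\tau$ in absolute value. These indices therefore contribute at most $2^{Cl^2}\tau/n$ to $\|f_h\|_n^2$. The index $i=2^{l-1}$ alone contributes at least $2^{-Cl^2}/n$, which is larger. So at least half of $\|f_h\|_n^2$ comes from $i\ge2^{l-1}$, and
\[
t_1\le2\sigma_{2^{l-1}}\lesssim2^{-al}.
\]
Hence $\rho\gtrsim2^{al}$, and Lemma~\ref{lem:slope} completes the proof.
\end{proof}

\section{Proofs of Auxiliary Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
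Apply Lemma~\ref{lem:RCR} to $v_i=\sqrt{\beta(x_i)}k_{x_i}$, with $\delta=1/n$, for the $O(\log n)$ values $t=2^{-j}\mu_1$, $j\ge0$, that are at least $\tau/2$. With high probability, for all these $t$ and all unit vectors $f\in\Hk$,
\[
\big|\|f\|_n^2-\|f\|_q^2\big|\lesssim\sqrt{\tau/t}\,\big(\|f\|_q^2+t\big).
\]
Choose $t$ within a factor two of $\max(\tau,\|f\|_q^2)$. The right side is then at most $C(\sqrt\tau\|f\|_q+\tau)$, which implies $|\|f\|_n-\|f\|_q|\lesssim\sqrt\tau$. For $f\in\G$, expand in an orthonormal basis of $Y$ and use the triangle inequality in $\ell_2$. The eigenvalue bound follows from the min--max principle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Condition on the inputs. The rows of $U$ are orthonormal and vanish where $\beta(x_j)=0$. By Lemma~\ref{lem:RV}, the vector $(\langle\eta_i,e\rangle)_{i\in I}$ has density at most $(C\sqrt n)^{|I|}$. A ball of radius $\sqrt{t|I|/n}$ in $\R^{|I|}$ has volume at most $(Ct/n)^{|I|/2}$. This proves \eqref{eq:smallball}.

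Put $\epsilon_j=\sqrt{\beta(x_j)/n}\,(y_j-f^*(x_j))$. These vectors are independent and centered, and $\|\epsilon_j\|^2\le B:=bM^2/n$. Since $\xi_i=\sum_jU_{ij}\epsilon_j$,
\begin{equation}\label{eq:second}
\E\|\xi_i\|^2\le B,\qquad\E\Big(\sum_i\langle g_i,\xi_i\rangle\Big)^2\le B\sum_i\|g_i\|^2\quad\text{for fixed }g_i\in Y .
\end{equation}
Moreover, $\sum_{i\le N}\|\xi_i\|^2=\sum_{j,j'}\Pi_{jj'}\langle\epsilon_j,\epsilon_{j'}\rangle$ for an orthogonal projection $\Pi$ of rank at most $N$. Terms belonging to different unordered pairs $\{j,j'\}$ are uncorrelated. So the sum has mean at most $NB$ and variance at most $2B^2\sum\Pi_{jj'}^2\le2NB^2$. By Chebyshev's inequality, it exceeds $(1+t)NB$ with probability at most $2/(t^2N)$. Sum this over the powers of two and use monotonicity in $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:biasvar}]
Let $N=\lceil D\rceil$. By Ky Fan's principle, $\sum_{i>N}\sigma_i\le\sum_{i>N}\langle\hC\phi_i,\phi_i\rangle$. Hence
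\[
\E\sum_i\min(\sigma_i/\lambda_*,1)\le N+\lambda_*^{-1}\sum_{i>N}\mu_i\lesssim D .
\]
The first claim follows from \eqref{eq:second} and Markov's inequality.

Put $S=\lambda_*(C_X+\lambda_*)^{-1}$ and $\widehat S=\lambda_*(\hC+\lambda_*)^{-1}$. The second sum equals $\|\widehat S^\nu f^*\|_n^2$, and
\[
\widehat S^\nu f^*=S^\nu f^*+\sum_{j=0}^{\nu-1}\widehat S^j(\hC+\lambda_*)^{-1}(C_X-\hC)S^{\nu-j}f^* .
\]
Since $\tau\le\lambda_*$, Lemma~\ref{lem:design} shows that $\hC+\lambda_*$ and $C_X+\lambda_*$ are comparable in the operator order. Therefore
\[
\|\widehat S^\nu f^*\|_n\lesssim\|(C_X+\lambda_*)^{1/2}S^\nu f^*\|_\G+\sum_{j=0}^{\nu-1}\big\|(C_X+\lambda_*)^{-1/2}(C_X-\hC)S^{\nu-j}f^*\big\|_\G .
\]
The first term is at most $R\lambda_*^{r+1/2}$, because $\nu\ge r+1/2$. Each other term is the norm of an average of $n$ centered i.i.d.\ vectors. Its mean square is at most
\[
n^{-1}b\kappa^2\|f^*\|_\G^2\operatorname{Tr}\big(C_X(C_X+\lambda_*)^{-1}\big)\lesssim D/n .
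\]
Markov's inequality finishes the proof.
\end{proof}

The next two proofs use a change of variable. Fix $s>0$ and $\Lambda_1,\dots,\Lambda_m\in(0,\infty]$, and put
\begin{equation}\label{eq:subst}
z^2=\frac{\sigma}{1-\sigma/s},\qquad\alpha_j=(\Lambda_j^{-1}+s^{-1})^{1/2},\qquad\text{so that}\quad1+\frac\sigma{\Lambda_j}=\frac{1+\alpha_j^2z^2}{1+z^2/s}.
\end{equation}
The interval $0\le\sigma\le s$ corresponds to $0\le z\le\infty$. The functions $P(\sigma)/\prod_j(1+\sigma/\Lambda_j)$ with $\deg P\le m$ are exactly the functions
\begin{equation}\label{eq:G}
G(z)=\frac{\widetilde P(z^2)}{\prod_j(1+\alpha_j^2z^2)},\qquad\deg\widetilde P\le m .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
By Lemma~\ref{lem:design}, $s\asymp l^{-a}$. The indices $j\le l_1$ carry at least half of $\sum_j\lambda_j^{-1/2}$. Hence $\sum_{j\le l_1}\alpha_j\asymp A$.

Split $\{1,\dots,l_1\}$ into its $m$ residue classes $J$ modulo $m$. Since the $\alpha_j$ are nonincreasing, each class has $A_J:=\sum_{j\in J}\alpha_j\ge B_m$. With $z$ as in \eqref{eq:subst}, define the rational Fej\'er kernels
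\[
\psi_J=\Big(\frac{\sin\Theta_J(z)}{A_Jz}\Big)^2=\frac{\big(\operatorname{Im}\prod_{j\in J}(1+\mathrm i\alpha_jz)\big)^2}{A_J^2z^2\prod_{j\in J}(1+\alpha_j^2z^2)},\qquad\Theta_J(z)=\sum_{j\in J}\arctan(\alpha_jz).
\]
Each has the form \eqref{eq:G} with the $|J|$ parameters $\lambda_j$, $j\in J$. It equals $1$ at $\sigma=0$ and vanishes at $\sigma=s$. Since $\Theta_J\le A_Jz$, we have $0\le\psi_J\le\min\{1,(A_Jz)^{-2}\}$ on $[0,s]$. For $A_Jz\le1$, the inequalities $\arctan x\ge x-x^3/3$ and $\sin x\ge x-x^3/6$ give $\psi_J\ge1-A_J^2z^2$. For larger $z$ this is trivial. Put
\[
\psi(\sigma)=\prod_J\psi_J\cdot\prod_{i=1}^{l_0}\frac{1-\sigma/\sigma_i}{1+\sigma/\lambda_{l_1+i}} .
\]
Each $\lambda_j$ is used once, so $1-\psi\in\F$. At eigenvalues larger than $s$, the function $\psi$ vanishes. On $[0,s]$ all factors lie in $[0,1]$ and $z^2\ge\sigma$. This gives the first bound.

For $\sigma\le s/2$ we have $z^2\le2\sigma$, and therefore
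\[
1-\psi(\sigma)\le2\sigma\sum_JA_J^2+\sigma\Big(\frac ls+\sum_j\lambda_j^{-1}\Big)\lesssim A^2\sigma .
\]
At eigenvalues $\sigma_i>s/2$, the second bound holds because $A^2s\gtrsim1$.

Finally we record the variant used in Theorem~\ref{thm:every}. As $\psi(s)=0$, the function $\widetilde\psi=\psi/(1-\sigma/s)$ has the form $P/Q$ with $\deg P<l$. It still vanishes at eigenvalues larger than $s$. On $[0,s)$ we have $\psi_J/(1-\sigma/s)\le(A_J^2\sigma)^{-1}$, because $z^2(1-\sigma/s)=\sigma$. By continuity at $s$,
\begin{equation}\label{eq:tildepsi}
\sigma\widetilde\psi\in\F,\qquad\psi(\sigma_i)\le\widetilde\psi(\sigma_i)\le(B_m^2\sigma_i)^{-m}\quad(i\le d).
\end{equation}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:markov}]
\emph{Step 1: two inequalities for rational functions.} These are weak forms of classical inequalities of Bernstein type; see \cite[Chapter 7]{BE}. Let $G$ be as in \eqref{eq:G}, with $|G|\le1$ on $\R$. The function $G(z)\prod_j(1+\mathrm i\alpha_jz)/(1-\mathrm i\alpha_jz)$ is bounded and analytic in the upper half-plane. By the maximum principle,
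\begin{equation}\label{eq:growth}
|G(z)|\le\prod_j\frac{|1-\mathrm i\alpha_jz|}{|1+\mathrm i\alpha_jz|},\qquad\operatorname{Im}z\ge0 .
\end{equation}
For real $x$ put $B(x)=\sum_j\alpha_j/|1+\mathrm i\alpha_jx|$. On the disc $|z-x|\le1/(2B(x))$, we have $|1\pm\mathrm i\alpha_jz|/|1+\mathrm i\alpha_jx|\in[1-u_j,1+u_j]$ with $\sum_ju_j\le\frac12$. By \eqref{eq:growth} and symmetry, $|G|\le\prod_j(1+u_j)/(1-u_j)\le4$ on this disc. Cauchy's estimate gives
\begin{equation}\label{eq:bernstein}
|G'(x)|\le8B(x)\le8\min\Big\{\sum_j\alpha_j,\ \frac m{|x|}\Big\}.
\end{equation}

\emph{Step 2: behaviour near a maximum.} Let $C_1$ be a large integer, fixed in Step 3. Put
\[
N_0=\big\lceil(4C_1l)^{1/\gamma}\big\rceil,\qquad s=\mu_{N_0},\qquad\bar A=A+2l/\sqrt s,\qquad\bar\lambda=\bar A^{-2}.
\]
By admissibility, $\bar A\asymp A$. For $0\ne h\in\F$ let
\[
F(\sigma)=\frac{h(\sigma)}\sigma\Big(1-\frac\sigma s\Big)^l,\qquad F_*=\max_{[0,s]}|F| .
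\]
Since $\bar\lambda\le s/(4l^2)$, we have $(1-\sigma/s)^l\ge3/4$ on $[0,\bar\lambda]$. Hence
\begin{equation}\label{eq:HF}
H(h)\le2\lambda_*F_* .
\end{equation}

We claim that $F_*$ is attained in $[0,11s/12]$. Apply \eqref{eq:subst} to $h/\sigma$, with $m=l$ and with $s/2$ in place of $s$. A point $\sigma\in(s/2,s]$ corresponds to $z=\mathrm iy$ with $y\ge\sqrt s$, so that $\alpha_jy\ge\sqrt2$. Each factor in \eqref{eq:growth} is then $(\alpha_jy+1)/(\alpha_jy-1)<6$. For $\sigma\in[11s/12,s]$ we obtain
\[
|F(\sigma)|<12^{-l}\,6^l\max_{[0,s/2]}|h/\sigma|\le F_* ,
\]
which proves the claim. Let $v_0^2\le11s/12$ be a maximum point, with $v_0\ge0$.

Now apply \eqref{eq:subst} to $F$ on $[0,s]$, with the $m=2l$ parameters $\lambda_1,\dots,\lambda_l,\infty,\dots,\infty$. Here $\sum_j\alpha_j\le\bar A$. Write $\sigma=v^2$. Then $z\ge v$, and $dz/dv\le24^{3/2}$ as long as $v^2\le23s/24$. In that range \eqref{eq:bernstein} gives $|\frac d{dv}F(v^2)|\le C\min(\bar A,l/v)F_*$ with an absolute $C$. Also $\max(1/\bar A,v_0/l)\le\sqrt s$. So there is an absolute constant $c_1\in(0,1)$ such that
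\begin{equation}\label{eq:near}
v\ge0,\quad|v-v_0|\le c_1\max\Big(\frac1{\bar A},\frac{v_0}l\Big)\quad\Longrightarrow\quad v^2<s,\quad|h(v^2)|\ge v^2|F(v^2)|\ge\tfrac12v^2F_* .
\end{equation}

\emph{Step 3: the blocks.} Put $N_j=2^jN_0$ and $z_j=N_j^{-a/2}$. Let $j_*$ be the first $j$ with $\sqrt{\mu_{N_j}}\le c_1/(2\bar A)$. Then $j_*\ge1$, because $\sqrt s\ge2/\bar A$. Thus $\bar N:=2N_{j_*}\asymp D$, and $\bar Az_j\gtrsim1$ for $j\le j_*$. For $0\le j\le j_*$, divide the integers in $[N_j,2N_j)$ as evenly as possible into
\[
J_j=C_1\min\big(l,\lceil\bar Az_j\rceil\big)
\]
consecutive blocks. Each has at least four elements, since $N_j\ge4C_1l$. Give each of them the weight $\pi_I=\lambda_*^2/z_j^4$. As $J_j\lesssim Az_j$ and $a>1$,
\[
\sum_I\frac{\pi_I}{|I|}\lesssim\lambda_*^2\sum_{j\le j_*}\frac{J_j^2}{z_j^4N_j}\lesssim\lambda_*\sum_{j\le j_*}N_j^{a-1}\lesssim\lambda_*D^{a-1}=\frac1D .
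\]

We claim that some block $I$ satisfies
\begin{equation}\label{eq:block}
|\sqrt{\mu_i}-v_0|\le\frac{c_1}2\max\Big(\frac1{\bar A},\frac{v_0}l\Big)\qquad\text{for all }i\in I .
\end{equation}
If $v_0^2\le\mu_{N_{j_*}}$, any block of level $j_*$ will do. Otherwise there is an index $i'$ with $N_0\le i'<N_{j_*}$ and $\mu_{i'+1}<v_0^2\le\mu_{i'}$. Take the block that contains $i'$, and let $j$ be its level. By Assumption~\ref{as:eig}, we have $v_0\asymp z_j$ and, for $i\in I$,
\[
|\sqrt{\mu_i}-v_0|\le Cz_j\big(J_j^{-1}+N_j^{-\gamma}\big)\le\frac{C'}{C_1}\max\Big(\frac1{\bar A},\frac{v_0}l\Big).
\]
Here $C$ and $C'$ depend only on $a$ and $C_\mu$. Choosing $C_1\ge2C'/c_1$ gives \eqref{eq:block}.

\emph{Step 4: conclusion.} By admissibility, $\bar A\sqrt\tau\to0$. So on the event of Lemma~\ref{lem:design}, for large $n$, we have $|\sqrt{\sigma_i}-\sqrt{\mu_i}|\le c_1/(2\bar A)$ and $\sigma_i\asymp\mu_i$ for $i\le\bar N$. Let $I$ be the block in \eqref{eq:block}, of level $j$. By \eqref{eq:near}, $|h(\sigma_i)|\ge cz_j^2F_*$ for all $i\in I$.

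If $cz_j^2F_*\le2|\vartheta|$, then $\lambda_*F_*\lesssim|\vartheta|$, because $z_j^2\gtrsim\lambda_*$. Otherwise $|\vartheta-h(\sigma_i)|\ge cz_j^2F_*/2$ on $I$, and
\[
\lambda_*^2F_*^2\lesssim\frac{\pi_I}{\sum_{i\in I}w_i}\sum_{i\in I}(\vartheta-h(\sigma_i))^2w_i .
\]
In both cases the lemma follows from \eqref{eq:HF}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Work on the events of Lemmas~\ref{lem:design}--\ref{lem:biasvar}. Since $|I|\ge4$, integrating \eqref{eq:smallball} gives $\E(\sum_{i\in I}w_i)^{-1}\lesssim n/|I|$, conditionally on the inputs. Hence $\Gamma\lesssim n/D$ with high probability. We have
\[
(\vartheta-h(\sigma_i))\eta_i=(\vartheta\theta_i-h(\sigma_i)\eta_i)+\vartheta\xi_i,
\]
so $\sum_{i\le\bar N}(\vartheta-h(\sigma_i))^2w_i\lesssim[u]^2$. Lemma~\ref{lem:markov} now gives \eqref{eq:H}.

Let $\sum'$ denote summation over the indices with $\sigma_i\le\bar\lambda$. By \eqref{eq:coord} and Lemma~\ref{lem:biasvar},
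\[
{\sum}'\sigma_iw_i\lesssim\lambda_*^2\|f^*\|_\G^2+\lambda_*D/n .
\]
Split $u$ into its spectral parts for $\hC$ above and below $\bar\lambda$. Using $\|f^*\|_\G\lesssim1$ and \eqref{eq:H}, we get
\[
\|u\|_\G^2\le\frac{\|u\|_n^2}{\bar\lambda}+2\vartheta^2\|f^*\|_\G^2+\frac{2H(h)^2}{\lambda_*^2}{\sum}'\sigma_iw_i\lesssim\Big(\frac1{\lambda_*}+\frac nD\Big)[u]^2\le\frac{2n}{\log^4n}[u]^2 .
\]
Lemma~\ref{lem:design} turns this into \eqref{eq:equiv}.

For \eqref{eq:corr}, take $\vartheta=0$, so that $H(h)\lesssim\sqrt{n/D}\,\|f_h\|_n$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:biasvar}, the indices with $\sigma_i>\bar\lambda$ contribute at most $C\sqrt{D/n}\,\|f_h\|_n$. For the other indices write $\eta_i=\xi_i+\theta_i$. The same lemma gives
\[
{\sum}'|h(\sigma_i)|\,\|\xi_i\|^2\lesssim H(h)\frac Dn\lesssim\sqrt{\frac Dn}\,\|f_h\|_n,\qquad
{\sum}'h(\sigma_i)^2\|\xi_i\|^2\lesssim\|f_h\|_n^2 .
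\]
The second bound implies $\sum'h(\sigma_i)^2\|\theta_i\|^2\lesssim\|f_h\|_n^2$. As $h$ ranges over $\F$, the vectors $(h(\sigma_i)\theta_i1_{\{\sigma_i\le\bar\lambda\}})_i$ form a subspace of $Y^d$. It has dimension at most $l$ and depends only on the inputs. By \eqref{eq:second}, the projection of $(\xi_i)_i$ onto it has squared norm at most $Cl/n\le CD/n$ with high probability. Therefore $|\sum'h(\sigma_i)\langle\xi_i,\theta_i\rangle|\lesssim\sqrt{D/n}\,\|f_h\|_n$ for all $h\in\F$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Work on the events of Lemmas~\ref{lem:design} and~\ref{lem:noise}. Let $K$ be a large constant, and let $N$ be the power of two in $[K\rho^{1/a},2K\rho^{1/a})$. Then $c/\rho\le\sigma_i\le1/(2\rho)$ for $i\in I=\{N+1,\dots,2N\}$. By Proposition~\ref{prop:zeros}, the numbers $\hh(\sigma_i)$, $i\in I$, form a nonincreasing sequence in $[c_2,\frac12]$, where $c_2>0$ is non-random.

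It thus suffices to find $\varepsilon\in(0,1)$ such that, with high probability, the inequality
\begin{equation}\label{eq:bad}
\sum_{i\in I}\|\theta_i-h_i\eta_i\|^2\le\varepsilon^2N/n
\end{equation}
fails for all powers of two $N$ with $C\le N\le d/2$ and all nonincreasing sequences $h_i\in[c_2,\frac12]$.

Suppose that \eqref{eq:bad} holds. Since $\theta_i-h_i\eta_i=(1-h_i)\theta_i-h_i\xi_i$, Lemma~\ref{lem:noise} gives $\sum_{i\in I}\|\theta_i\|^2\le CN/n$. Round $1/h_i$ down to a multiple $m_i$ of $\varepsilon$. Then
\[
\sum_{i\in I}\|\eta_i-m_i\theta_i\|^2\le C\varepsilon^2N/n,
\]
with $C$ independent of $\varepsilon$. The sequence $(m_i)$ is nondecreasing, and its values lie in a fixed set of at most $E=1+1/(c_2\varepsilon)$ numbers. There are at most $(N+1)^E$ such sequences.

The $\theta_i$ depend only on the inputs. So by \eqref{eq:smallball} and a union bound, for a given $N$ this happens with probability at most $(N+1)^E(C\varepsilon)^N$. Choose $\varepsilon$ with $C\varepsilon\le\frac12$. The sum of these probabilities over $N\ge N_1$ is less than $\delta$ for a large constant $N_1$. The condition $\rho\ge C$ ensures that $N\ge N_1$.
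\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bel} P.~C. Bellec. Optimal bounds for aggregation of affine estimators. \emph{Annals of Statistics}, 46, 2018.

\bibitem{BK} G.~Blanchard and N.~Kr\"amer. Convergence rates of kernel conjugate gradient for random design regression. \emph{Analysis and Applications}, 14, 2016.

\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Foundations of Computational Mathematics}, 18, 2018.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{CDV} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7, 2007.

\bibitem{CPX} J.~Chen, S.~Pereverzyev Jr, and Y.~Xu. Aggregation of regularized solutions from multiple observation models. \emph{Inverse Problems}, 31, 2015.

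\bibitem{DS} A.~S. Dalalyan and J.~Salmon. Sharp oracle inequalities for aggregation of affine estimators. \emph{Annals of Statistics}, 40, 2012.

\bibitem{Dinu} M.-C. Dinu, M.~Holzleitner, M.~Beck, et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. In \emph{International Conference on Learning Representations}, 2023.

\bibitem{Giz} E.~R. Gizewski, L.~Mayer, B.~A. Moser, et al. On a regularization of unsupervised domain adaptation in RKHS. \emph{Applied and Computational Harmonic Analysis}, 57, 2022.

\bibitem{Han} M.~Hanke. \emph{Conjugate Gradient Type Methods for Ill-Posed Problems}. Longman, 1995.

\bibitem{Hol} M.~Holzleitner, S.~Pereverzyev Jr, S.~V. Pereverzyev, V.~Silmana, and S.~Sivananthan. Towards regularized learning from functional data with covariate shift. arXiv:2601.21019, 2026.

\bibitem{HR} L.~Hucker and M.~Rei\ss. Early stopping for conjugate gradients in statistical inverse problems. \emph{Numerische Mathematik}, 2025.

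\bibitem{KZ} S.~Kindermann and W.~Zellinger. A rational conjugate gradient method for linear ill-conditioned problems. \emph{Electronic Transactions on Numerical Analysis}, 2024.

\bibitem{LZ} S.-B. Lin and D.-X. Zhou. Optimal learning rates for kernel partial least squares. \emph{Journal of Fourier Analysis and Applications}, 24, 2018.

\bibitem{Meu} D.~Meunier, Z.~Shen, M.~Mollenhauer, A.~Gretton, and Z.~Li. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778, 2024.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{International Mathematics Research Notices}, 2015.

\bibitem{RCR} A.~Rudi, R.~Camoriano, and L.~Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{Shi} H.~Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{Journal of Statistical Planning and Inference}, 90, 2000.

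\bibitem{Tsy} A.~B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}. Springer, 2003.

\bibitem{VY} M.~Velikanov and D.~Yarotsky. Tight convergence rate bounds for optimization under power law spectral conditions. \emph{Journal of Machine Learning Research}, 25, 2024.

\end{thebibliography}

\end{document}
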